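# Identifying Low-Rank Context Effects from the Fewest Choice Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The context dependent random utility model (CDM) lets each item in a choice set raise or lower the utility of the others. On $n$ items, its rank-$r$ version has fewer than $2nr$ parameters, which suggests that about $2r$ large choice sets should identify it. We show that for $2\le r\le n-2$ a generic model requires exactly $n+2-\lfloor (n-1)/r\rfloor$ sets, more than half of what the unrestricted model needs. What low rank does allow is sets that are small and all of one size. The sets of any single size between $3$ and $n-1$ identify a generic model if and only if $r<n/2$, although such data had been thought insufficient at every rank. Finally, for fixed $r\ge2$ and every $3\le k\le n/2$, we show that random sets of size $k$ identify the model after $(1+o(1))\,n\max\{(\log n)/k,\ 1-1/r\}$ draws. Random sets of logarithmic size are therefore asymptotically as economical as the best design.

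## 1 Introduction

A retailer who tests assortments pays for each distinct shelf layout, while further observations of an existing layout are cheap. Survey designers and online platforms face similar costs. A basic property of a choice model is therefore the number of distinct choice sets on which it must be observed before its predictions on all other sets are determined.

For the multinomial logit (MNL), one set containing every item is enough. Seshadri, Peysakhovich and Ugander (2019) introduced the CDM to capture the pairwise context effects that MNL omits. Their results imply that $n+1$ sets identify it. They also proposed a low-rank CDM, with a target vector and a context vector in $\mathbb R^r$ for each item, for settings where comparisons are costly to collect. This version performed best in their experiments. Their conditions for its identifiability, however, are the same as for the unrestricted model.

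We ask how many choice sets the low-rank assumption actually saves.

Our first result gives the exact answer, and it is far from the parameter count. Four sets suffice at rank one, but rank two already needs more than $n/2$. The reason is that a choice set, however large, sees the context vectors almost entirely through their sum.

Our second result concerns data in which every set has the same size, as in triplet tasks. Seshadri et al. argue that such data identify no CDM of any rank. We show that they identify almost every CDM of rank below $n/2$, and almost none of higher rank.

Our third result treats random sets. With small sets, identification occurs at the exact moment when every item has been offered $r$ times. With large sets, it occurs essentially at the minimum from our first result. The two regimes meet at set size $\frac r{r-1}\log n$.

### 1.1 Related Work

The closest work is that of Seshadri et al. (2019), who characterize identifiability of the unrestricted CDM by the rank of a design matrix. They remark that their sufficient condition may be too strong at low rank. Seshadri, Ragain and Ugander (2020) use the design formed by the full set and the $n$ sets that omit one item. Ko and Li (2023) study a low-rank form of the closely related Halo MNL (Maragheh et al., 2018). They show that on the order of $rn\log n$ choices from random sets of linear size give a regularized likelihood with a local maximum near the truth, a statement that does not address uniqueness. For other models, $n+1$ sets identify the Markov chain model (Blanchet et al., 2016), and $O(\log n)$ identify the nests of a nested logit (Yu et al., 2026). We know of no earlier determination of this number for the low-rank CDM.

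Our methods draw on rigidity theory, which Singer and Cucuringu (2010) connected to matrix completion. Lemmas 1 and 2 adapt arguments of Asimow and Roth (1978) and Connelly (2005). Lemma 3 is modeled on the theorem that rigidity in dimension $d+1$ implies global rigidity in dimension $d$ (Jordán, 2017). We also borrow a specialization to spanning trees from Whiteley (1988) and a counting argument from Odlyzko (1988).

For random sets we follow the plan of Lew, Nevo, Peled and Raz (2023), who first make most vertices rigid and then attach the rest. Hamaguchi and Tanigawa (2024) applied that plan to tensor completion. Both works concern measurements that involve a bounded number of indices, and their thresholds are governed by minimum degree. Here the sets may be large, and a second obstruction takes over.

## 2 Low-Rank Choice Systems

Let $\mathcal X=\{1,\dots,n\}$, with $n\ge6$ throughout. A choice set is a subset of $\mathcal X$ with at least two items. For $U\in\mathbb R^{n\times n}$, the CDM is

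$$
P_U(x\mid C)=\frac{\exp U(x\mid C)}{\sum_{y\in C}\exp U(y\mid C)},\qquad U(x\mid C)=\sum_{z\in C\setminus x}U_{xz}.
$$

Two matrices *agree on* $C$ if they give the same probabilities there. In the rank-$r$ CDM we have $U=TZ^\top$, where the rows of $T,Z\in\mathbb R^{n\times r}$ are the target vectors $t_x$ and the context vectors $c_x$. We write $c(C)=\sum_{z\in C}c_z$, and likewise for other families indexed by items. Then

$$
U(x\mid C)=t_x\cdot c(C)-t_x\cdot c_x. \tag{1}
$$

### 2.1 Generic Identifiability

We call $U=TZ^\top$ *generic* if the entries of $T$ and $Z$ are algebraically independent over $\mathbb Q$. This holds with probability one when they are drawn from any joint density.

**Definition 1.** A collection $\mathcal C$ of choice sets *identifies* a rank-$r$ CDM $U$ if every matrix of rank at most $r$ that agrees with $U$ on $\mathcal C$ agrees with it on all choice sets. The collection is *$r$-identifying* if it identifies every generic $U$ of rank $r$.

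The competing matrix need not be generic or close to $U$. For $r<n/2$, our positive results recover $U$ itself, and hence the two embeddings up to a change of basis. Our negative results hold at every generic $U$.

## 3 Identifiability of the Low-Rank CDM

### 3.1 The Fewest Choice Sets

**Theorem 1.** *For $2\le r\le n-2$, the smallest $r$-identifying collection has exactly*

$$
m^\star=n+2-\left\lfloor\frac{n-1}{r}\right\rfloor
$$

*choice sets. For $r=1$, at least three sets are needed and four suffice.*

The proof is in Appendix A.1, and equation (1) explains the formula. Suppose the target vectors were known. Then $m$ sets would reveal at most the $mr$ coordinates of the sums $c(C)$, together with the $n$ numbers $t_x\cdot c_x$, which are the same in every set. The context vectors have $nr$ coordinates, so $m$ must be at least about $(1-1/r)n$. The design that meets the bound labels most items by the arcs of a directed graph and withdraws one directed cycle at a time.

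As an illustration, take $n=120$ and $r=2$. The model has $476$ degrees of freedom, and five sets of $100$ items supply $495$ log-odds. Nevertheless $63$ sets are needed. The unrestricted CDM, with over $14{,}000$ parameters, is identified by $121$.

### 3.2 Choice Sets of a Single Size

**Theorem 2.** *Let $3\le k\le n-1$ and $1\le r\le n$. The collection of all sets of size $k$ is $r$-identifying if and only if $r<n/2$.*

The proof is in Appendix A.2. Counting parameters again gives the wrong answer, since it would allow ranks up to $n-\sqrt{2n}$.

Theorem 2 of Seshadri et al. (2019) states that a single set size identifies no CDM of any rank. For $3\le k\le n-1$, its proof adds a matrix $a\mathbf 1^\top$ to $U$. That perturbation raises the utility of $x$ by $(k-1)a_x$, so it does change the probabilities. The perturbation that leaves them unchanged is $a\mathbf 1^\top+(k-1)\mathbf 1a^\top$, and it typically increases a small rank.

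Their theorem remains true in the sense that *some* low-rank models cannot be distinguished. The matrices $a\mathbf 1^\top$ and $-(k-1)\mathbf 1a^\top$ are such a pair. For $r<n/2$, however, these models have measure zero. Triplets then generically determine even the products $t_x\cdot c_x$, which those authors interpret in their photo experiment.

### 3.3 Random Choice Sets

Let $C_1,C_2,\dots$ be independent uniformly random sets of size $k$. Let $M_{\rm id}$ be the first $m$ for which $\{C_1,\dots,C_m\}$ is $r$-identifying. Let $M_r$ be the first $m$ by which every item has been offered $r$ times.

**Theorem 3.** *Fix $r\ge2$ and $\varepsilon>0$, and let $3\le k=k(n)\le n/2$. With probability tending to one as $n\to\infty$,*

$$
\max\{M_r,\ m^\star\}\ \le\ M_{\rm id}\ \le\ \max\{M_r,\ m^\star+\varepsilon n\}.
$$

*Consequently $M_{\rm id}=(1+o(1))\,n\max\{(\log n)/k,\ 1-1/r\}$ in probability.*

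The proof is in Appendix B. If $k\le(\frac r{r-1}-\delta)\log n$ for a fixed $\delta>0$, the theorem gives the exact hitting time $M_{\rm id}=M_r$. For instance, about $\frac13n\log n$ random triplets suffice. Beyond size $\frac r{r-1}\log n$, larger sets bring no further saving to first order, and by Theorem 1 neither does any deliberate design. In contrast, the unrestricted CDM needs at least $(n^2-n-1)/(k-1)$ sets when their sizes are at most $k$.

## 4 Conclusion

At any rank of two or more, the low-rank assumption reduces the minimum number of choice sets by less than half. Its main benefit is that the sets can be small, random and of equal size.

Our results concern exact probabilities and generic parameters. They give no error rates, and they do not cover special submodels such as MNL or symmetric context effects. We also leave open the random threshold when $r$ grows with $n$, and whether the slack $\varepsilon n$ in Theorem 3 can be reduced to a constant.

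## A Proofs of Identifiability

We first collect the facts and lemmas shared by the three proofs.

**Fact 1.** *A matrix whose entries are polynomials over $\mathbb Q$ attains its largest rank at every generic point. In particular, no $j+1$ generic points of $\mathbb R^j$ lie on an affine hyperplane, and a generic $j\times n$ matrix maps any $j$ linearly independent rational vectors to a basis.*

*Proof.* A minor that vanishes at a generic point is the zero polynomial. ∎

Call a matrix $V$ *silent* on $C$ if $V(x\mid C)$ is the same for all $x\in C$. Thus $U$ and $U'$ agree on $C$ exactly when $U'-U$ is silent on $C$. Let $K(\mathcal C)$ be the space of matrices silent on every set in $\mathcal C$. We write $K_k$ when $\mathcal C$ consists of all sets of size $k$, and $K_{\rm all}$ when it consists of all choice sets. For distinct $x,y,z,w$, put

$$
\Delta(x,y;z,w)=V_{xz}-V_{yz}-V_{xw}+V_{yw}.
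$$

If $B$ avoids these four items, subtracting the two values of $V(x\mid C)-V(y\mid C)$ gives

$$
V\text{ silent on }B\cup\{x,y,z\}\text{ and }B\cup\{x,y,w\}\ \Longrightarrow\ \Delta(x,y;z,w)=0. \tag{2}
$$

**Fact 2.** *For $3\le k\le n-1$,*

$$
K_k=\{D+a\mathbf 1^\top+(k-1)\mathbf 1a^\top:\ D\text{ diagonal},\ a\in\mathbb R^n\}.
$$

*Moreover, $K_{\rm all}=K_{n-1}\cap K_n$ consists of the matrices that are constant off the diagonal.*

*Proof.* A matrix of the displayed form has $V(x\mid C)=(|C|-k)a_x+(k-1)a(C)$, so it lies in $K_k$.

Conversely, let $V\in K_k$. By (2), $\delta_{xy}=V_{xz}-V_{yz}$ does not depend on $z\notin\{x,y\}$. Using a fourth item as $z$ shows that $\delta_{xy}+\delta_{yw}=\delta_{xw}$. Hence $\delta_{xy}=a_x-a_y$ for some $a$, and $V_{xz}=a_x+b_z$ off the diagonal for some $b$. Silence forces $b_x=(k-1)a_x+\kappa$ for a constant $\kappa$, which is absorbed by adding $\kappa/k$ to every entry of $a$.

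For the last claim, take $k=n-1$. Silence on $\mathcal X$ then forces $a$ to be constant, and such a matrix is silent on every set. ∎

For $U=TZ^\top$, let

$$
\mathcal T=\{V:\ V_{xz}=\alpha_x\cdot c_z+t_x\cdot\gamma_z\text{ for some }\alpha_x,\gamma_x\in\mathbb R^r\}
$$

be the image of the differential of $(T,Z)\mapsto TZ^\top$. Define $\mathcal T'$ in the same way for a competitor $U'=T'Z'^\top$, where $T',Z'\in\mathbb R^{n\times r}$.

In the next three lemmas $U$ is generic, $K=K(\mathcal C)$, and $\Phi(T,Z)$ is the class of $TZ^\top$ modulo $K$. This is a polynomial map defined over $\mathbb Q$.

**Lemma 1.** *If $\mathcal T\cap K\not\subseteq K_{\rm all}$, then $\mathcal C$ does not identify $U$.*

*Proof.* By Fact 1, $d\Phi$ has constant rank near $(T,Z)$. The fiber of $\Phi$ is therefore locally a manifold with tangent space $\ker d\Phi$. It contains a curve along which the derivative of $TZ^\top$ at $(T,Z)$ lies outside $K_{\rm all}$. Nearby points of this curve agree with $U$ on $\mathcal C$ but not on all sets. ∎

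**Lemma 2.** *If $U'-U\in K$, then $\mathcal T'\subseteq\mathcal T+K$.*

*Proof.* Let $Y$ be the complex Zariski closure of the image of $\Phi$. It is irreducible, and its dimension is the generic rank of $d\Phi$. Its singular locus is a proper subvariety defined over $\mathbb Q$, so it misses $y=\Phi(T,Z)$. The tangent space of $Y$ at $y$ therefore equals the image of $d\Phi$ at $(T,Z)$. Since $\Phi(T',Z')=y$, this space contains the image of $d\Phi$ at $(T',Z')$. ∎

Now append a column $b$ to $Z$ so that $(T,Z,b)$ is still generic, and let $\tilde c_x\in\mathbb R^{r+1}$ be the rows of $[Z,b]$. Let $\mathcal T^+\supseteq\mathcal T$ be the space of matrices

$$
V_{xz}=\alpha_x\cdot\tilde c_z+t_x\cdot\gamma_z,\qquad \alpha_x\in\mathbb R^{r+1},\ \gamma_x\in\mathbb R^r. \tag{3}
$$

The following lemma gives a linear criterion for global uniqueness. Its hypothesis is an equality of two ranks, so by Fact 1 it holds at all generic points or at none.

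**Lemma 3.** *Let $R\subseteq\mathcal X$, and suppose that every matrix in $\mathcal T^+\cap K$ vanishes on $R\times R$. If $U'$ has rank at most $r$ and $U'-U\in K$, then $U'=U$ on $R\times R$.*

*Proof.* Let $N$ be the space of matrices in $K$ that vanish on $R\times R$, and let $a$ be a column of $T'$. For any $b$ we have $ab^\top\in\mathcal T'$, so Lemma 2 gives $ab^\top=V+W$ with $V\in\mathcal T$ and $W\in K$. If $(T,Z,b)$ is generic, then $W\in\mathcal T^+\cap K\subseteq N$.

Such vectors $b$ span $\mathbb R^n$, so $ab^\top\in\mathcal T+N$ for every $b$. Summing over the columns of $T'$ gives $U'=V+W$ with $V\in\mathcal T$ and $W\in N$. Then $V-U=(U'-U)-W$ lies in $\mathcal T\cap K\subseteq N$. Hence $U'-U\in N$. ∎

### A.1 Proof of Theorem 1

**Lower bound.** Let $1\le r\le n-2$ and $|\mathcal C|=m<m^\star$. Then $mr+n<nr+2r+1$. Consider the homogeneous linear system

$$
\gamma(C)=\omega\quad(C\in\mathcal C),\qquad t_x\cdot(\omega-\gamma_x)-\tau\cdot c_x=\beta\quad(x\in\mathcal X)
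$$

in the unknowns $\gamma_1,\dots,\gamma_n,\omega,\tau\in\mathbb R^r$ and $\beta\in\mathbb R$. It has fewer equations than unknowns, so it has a nonzero solution. Put $V_{xz}=\tau\cdot c_z+t_x\cdot\gamma_z$. For $x\in C\in\mathcal C$,

$$
V(x\mid C)=\tau\cdot c(C)-\tau\cdot c_x+t_x\cdot(\omega-\gamma_x)=\tau\cdot c(C)+\beta.
$$

Thus $V\in\mathcal T\cap K(\mathcal C)$.

Suppose that $V$ were constant off the diagonal. Then $t_x\cdot\gamma_z$ would be constant over the $n-1\ge r+1$ items $x\ne z$, so $\gamma_z=0$ by Fact 1. Next, $\tau\cdot c_z$ would be constant, so $\tau=0$. Finally, $t_x\cdot\omega=\beta$ for all $x$ would give $\omega=0$ and $\beta=0$, a contradiction. So $V\notin K_{\rm all}$, and Lemma 1 applies. For $r=1$ the bound is $m^\star=3$.

**Upper bound at large rank.** If $r\ge n/2$, then $m^\star=n+1$, and the sets of sizes $n-1$ and $n$ suffice by Fact 2. If $n=2r+1$, then $m^\star=n$, and the sets of size $n-1$ suffice by Theorem 2, which is proved independently below.

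**The design for $r\ge2$ and $n\ge2r+2$.** Let $d=\lfloor(n-1)/r\rfloor\ge2$. Reserve a set $A$ of $r+1$ items and let $E=\mathcal X\setminus A$. Then $|E|\ge\max\{r(d-1),\ r+1\}$.

We identify $E$ with the arcs of a directed multigraph on $d$ vertices. The graph will have equal in-degree and out-degree at each vertex, and it will contain $r$ arc-disjoint spanning trees.

- If $r$ is even, take $r/2$ copies of a directed Hamiltonian path and $r/2$ copies of its reverse.
- If $r$ is odd and $d\ge3$, do the same with $r-3$ paths in total. Then pick distinct vertices $i,j,l$ and add Hamiltonian paths from $i$ to $j$, from $j$ to $l$, and from $l$ to $i$.
- If $r$ is odd and $d=2$, take $(r+1)/2$ arcs in each direction.

Any remaining items of $E$ become loops.

The circulations of this graph form a space of dimension $|E|-d+1$ that contains the all-ones vector. Adding a large multiple of that vector makes any circulation nonnegative, and a nonnegative circulation decomposes into directed cycles. The space therefore has a basis of indicator vectors of directed cycles $B_j\subseteq E$. We offer the sets

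$$
\mathcal X,\qquad \mathcal X\setminus\{a\}\quad(a\in A),\qquad \mathcal X\setminus B_j\quad(1\le j\le|E|-d+1).
$$

There are $n+2-d=m^\star$ of them.

**Recovery.** Let $U'=T'Z'^\top$ agree with $U$ on these sets. Comparing $\mathcal X$ with an offered set $\mathcal X\setminus B$ gives

$$
(t'_x-t'_y)\cdot c'(B)=(t_x-t_y)\cdot c(B)\qquad(x,y\notin B). \tag{4}
$$

Fix $y\in E$. The matrix with entries $(t_x-t_y)\cdot c_a$, for $x\in E$ and $a\in A$, has rank $r$, so its rank-$r$ factorization is unique up to a change of basis. By (4) we may therefore assume that $c'_a=c_a$ on $A$ and that $t'_x=t_x+\tau$ on $E$, for some $\tau$. For $x\in A$, applying (4) to the $r$ other singletons in $A$ gives $t'_x=t_x+\tau$ as well.

Let $\gamma_x=c'_x-c_x$. Applying (4) with $x,y\in A$ gives $\gamma(B_j)=0$ for all $j$. Each coordinate of $\gamma$ is thus orthogonal to every circulation. It follows that $\gamma(\mathcal X)=0$, and that on $E$ we have $\gamma_x=\phi(\text{head of }x)-\phi(\text{tail of }x)$ for some map $\phi$ from the vertices to $\mathbb R^r$. Now

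$$
(U'-U)(x\mid\mathcal X)=\tau\cdot(c(\mathcal X)-c_x)-(t_x+\tau)\cdot\gamma_x
$$

must be constant in $x$. Since $\gamma$ vanishes on the $r+1$ items of $A$, we get $\tau=0$, and the constant is zero. Hence $t_x\cdot\gamma_x=0$ on every arc.

This is a linear system in $\phi$. If $t_x$ were the $i$th standard basis vector on all arcs of the $i$th spanning tree, its only solutions would be the constant maps. By Fact 1 the same is true for generic $T$. So $\gamma=0$ and $U'=U$.

**Rank one.** Take $|A|=3$, and offer $\mathcal X$ and the three sets $\mathcal X\setminus\{a\}$. As above, we may assume that $t'_x=t_x+\tau$ everywhere and that $\gamma=0$ on $A$. Agreement on $\mathcal X$ makes $t_a\gamma(\mathcal X)-\tau c_a$ constant on $A$. The three points $(t_a,c_a)$ are not collinear, so $\tau=\gamma(\mathcal X)=0$. Then $t_x\gamma_x=0$ for all $x$, and $U'=U$. ∎

### A.2 Proof of Theorem 2

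**(i) $r\ge n/2$.** The columns of $T$ and $Z$ together span $\mathbb R^n$. Write $\mathbf 1=f+g$, with $f$ in the column space of $T$ and $g$ in that of $Z$. If $r<n$, neither space contains $\mathbf 1$, so $f$ is not constant. If $r=n$, we may choose $f$ not constant.

The matrix $V=f\mathbf 1^\top-(k-1)\mathbf 1g^\top$ lies in $\mathcal T$, and

$$
V(x\mid C)=(|C|-k)f_x+(k-1)(1-g(C)).
$$

Thus $V\in K_k\setminus K_{\rm all}$, and Lemma 1 applies.

**(ii) $r<n/2$.** Let $s=n-r-1$. Since $n\ge6$, we have $s\ge3$ and $s\le n-1\le2s\le s(s-1)$. Let the columns of $P,Q\in\mathbb R^{n\times s}$ span the orthogonal complements of the column spaces of $[T,\mathbf 1]$ and $[Z,\mathbf 1]$, respectively. Denote their rows by $p_x$ and $q_x$.

*Claim. The $n$ matrices $p_xq_x^\top$ are linearly independent, and there is an invertible $H$ with $p_x^\top Hq_x=0$ for all $x$.*

We first construct one rational example. Assign to the items $x<n$ distinct off-diagonal positions $(i_x,j_x)$ of an $s\times s$ array, meeting every row and column. Put $q_x=e_{j_x}$ for $x<n$, and put $q_n=-\sum_{x<n}q_x$. Then $q_n$ has no zero coordinate. Choose $p_n$ orthogonal to $q_n$, also with no zero coordinate. Finally, let the $p_x$ for $x<n$ be nonzero multiples of $e_{i_x}$ that sum to $-p_n$.

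The matrices $p_xq_x^\top$ are independent, because the first $n-1$ occupy distinct off-diagonal positions and the last has a nonzero diagonal. We may take $H=I$. Both $P$ and $Q$ have rank $s$ and zero column sums, so they arise from some rational $(T,Z)$.

The linear systems that define $P$, $Q$ and $H$ have independent equations at this example. By Cramer's rule, our solutions extend to rational functions of $(T,Z)$ over $\mathbb Q$ that are defined at the example. The relevant minors are nonzero there, and hence at every generic point. This proves the claim.

Put $\Omega=PHQ^\top$. It has zero diagonal, and it satisfies $[T,\mathbf 1]^\top\Omega=0$ and $\Omega[Z,\mathbf 1]=0$. By Fact 2 it is orthogonal to $\mathcal T+K_k$ in the entrywise inner product.

Let $U'=T'Z'^\top$ agree with $U$ on all sets of size $k$. By Lemma 2, $\Omega$ is orthogonal to $\mathcal T'$, which means that $T'^\top\Omega=0$ and $\Omega Z'=0$. Since $H$ is invertible, $P^\top T'=0$ and $Q^\top Z'=0$. Hence

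$$
V=U'-U=D+a\mathbf 1^\top+(k-1)\mathbf 1a^\top
$$

satisfies $P^\top V=0$ and $VQ=0$.

From $0=P^\top VQ=\sum_xD_{xx}p_xq_x^\top$ we get $D=0$, and then $P^\top a=Q^\top a=0$. So $a$ lies in the column spaces of both $[T,\mathbf 1]$ and $[Z,\mathbf 1]$. The $2r+1\le n$ columns of $[T,Z,\mathbf 1]$ are independent, so $a$ is constant. Thus $U'=U+\lambda\mathbf 1\mathbf 1^\top$ for some $\lambda$. This matrix has rank $r+1$ unless $\lambda=0$, so $U'=U$. ∎

## B Proof of the Random Threshold

Fix a generic $(T,Z,b)$ and let

$$
\mathcal V_m=\mathcal T^+\cap K(\{C_1,\dots,C_m\}).
$$

We show that this space becomes small, that it is then confined to the rows and columns of a few items, and that those items can be recovered one at a time. Throughout, $n$ is large and implied constants depend only on $r$. "With high probability" means with probability tending to one.

**Lemma 4.** *If $k\to\infty$, then $\mathbb E\dim\mathcal V_{m^\star}=o(n)$.*

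*Proof.* We bound the dimension of the space of $(\alpha,\gamma)$ in (3) that give a matrix in $\mathcal V_{m^\star}$. We are free to impose further linear conditions, provided that their expected number is $o(n)$.

Fix a set $A$ of $\lceil n/\sqrt k\rceil$ items, and impose $\alpha=0$ and $\gamma=0$ on $A$. Each $C_i$ contains $r+1$ items of $A$ with probability $1-o(1)$. For these items $V(y\mid C_i)=t_y\cdot\gamma(C_i)$. Silence then forces $\gamma(C_i)=0$, and the common value of $V(\cdot\mid C_i)$ is zero. We impose these $r+1$ conditions on each of the remaining sets. As a result,

$$
\alpha_x\cdot\tilde c(C_i\setminus x)=t_x\cdot\gamma_x\qquad(x\in C_i,\ i\le m^\star).
$$

Each item $x$ lies in more than $2^r$ distinct sets with probability $1-o(1)$. Indeed $m^\star k/n\to\infty$, and the probability that any set is repeated is $O(1/n)$. An affine space of dimension $r$ contains at most $2^r$ zero-one vectors. For such an $x$, Fact 1 therefore shows that the vectors $\tilde c(C_i\setminus x)$ affinely span $\mathbb R^{r+1}$. So $\alpha_x=0$ and $t_x\cdot\gamma_x=0$. We impose these conditions on the remaining items.

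It remains to bound the dimension of the solutions of

$$
\gamma(C_i)=0\quad(i\le m^\star),\qquad t_x\cdot\gamma_x=0\quad(x\in\mathcal X).
$$

By Fact 1, specializing $T$ cannot decrease this dimension. Split $\mathcal X$ into $r$ nearly equal parts $\mathcal X_j$ and put $t_x=e_j$ on $\mathcal X_j$. The system decouples into $r$ systems. The solution space $W$ of the $j$th consists of the vectors in $\mathbb R^n$ that vanish on $\mathcal X_j$ and sum to zero on each $C_i$.

Expose the sets one at a time. Initially $\dim W\le m^\star$. Fix $\delta>0$. While $\dim W\ge\delta n$, choose a set $F$ of at least $\delta n$ coordinates onto which $W$ projects surjectively. If the next set $C$ does not reduce $W$, then its indicator is orthogonal to $W$, and so $C\setminus F$ determines $C\cap F$.

Given $C\setminus F$, however, $C\cap F$ is uniform among the subsets of $F$ of its size. There are at least $|F|$ of these unless $C\cap F$ is empty or equal to $F$. The step therefore fails to reduce $W$ with probability at most

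$$
1/|F|+e^{-\delta k}+2^{-|F|}=o(1).
$$

The final dimension is at most the larger of $\delta n$ and the number of failed steps, so its expectation is at most $\delta n+o(n)$. Since $\delta$ was arbitrary, the lemma follows. ∎

**Lemma 5.** *There are $\eta_0,L>0$, depending only on $r$, with the following property. Let $\mathcal V\subseteq\mathcal T^+$ be a subspace, and let $\eta$ be the probability that some member of $\mathcal V$ is not silent on a random set of size $k$. If $\eta\le\eta_0$, there is a set $S$ with $|S|\le L\eta n/k$ such that every member of $\mathcal V$ vanishes on $(\mathcal X\setminus S)^2$. Moreover, $\dim\mathcal V\le(2r+1)|S|$.*

*Proof.* By avoiding finitely many proper subspaces, choose $V\in\mathcal V$ that is silent only on the sets where all of $\mathcal V$ is silent, and zero only at the entries where all of $\mathcal V$ is zero. Write it as in (3). For any $r\times(r+1)$ matrix $G$, the substitution

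$$
\alpha_x\mapsto\alpha_x+G^\top t_x,\qquad\gamma_x\mapsto\gamma_x-G\tilde c_x \tag{5}
$$

leaves $V$ unchanged.

*Step 1: most items have the same $(\alpha_x,\gamma_x)$.* Call a set *flat* if

$$
\Delta(x,y;z,w)=(\alpha_x-\alpha_y)\cdot(\tilde c_z-\tilde c_w)+(t_x-t_y)\cdot(\gamma_z-\gamma_w)
$$

vanishes on all of its quadruples. By (2), a random quadruple has $\Delta\neq0$ with probability at most $2\eta$. A random set of size $2r+4$ is therefore flat with probability $1-O(\eta)$. By averaging, there is a set $A$ of size $2r+3$ such that $A\cup\{v\}$ is flat for all but $O(\eta n)$ items $v\notin A$.

Use (5) to make $\alpha$ constant on a set $I\subset A$ of size $r+1$. Let $F=A\cup\{v\}$ be flat, and apply Fact 1 three times.

- Taking $x,y\in I$ shows that $\gamma$ is constant on $F\setminus I$.
- Taking $x\in F\setminus I$, $y\in I$, and $z,w$ among the other $r+2$ items of $F\setminus I$ shows that $\alpha$ is constant on $F$.
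- Taking arbitrary $z,w\in F$ now shows that $\gamma$ is constant on $F$.

Hence all but $O(\eta n)$ items share one value $(\alpha_*,\gamma_*)$. Call these items *regular*.

*Step 2: the set $S_1=\{z:\gamma_z\ne\gamma_*\}$ is smaller still.* Suppose that $\sigma=|S_1|/n$ is positive. Let $j=\min\{k-2,\lfloor1/(4\sigma)\rfloor\}$, which is at least one when $\eta_0$ is small. Draw disjoint random sets $D,D'$ of size $j$, then two further items $x,y$, and then a set $B$ of $k-2-j$ further items. This is possible because $k\le n/2$. Both $B\cup D\cup\{x,y\}$ and $B\cup D'\cup\{x,y\}$ are uniform sets of size $k$.

With probability at least $2j\sigma-(2j\sigma)^2\ge j\sigma$, the union $D\cup D'$ contains exactly one item $z$ of $S_1$. Since $\sigma\ge1/n$, at least $n/2$ items remain available for $x$ and $y$. So with conditional probability at least $1/2$, both are regular and $(t_x-t_y)\cdot(\gamma_z-\gamma_*)\ne0$.

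Up to sign, this product is the difference between the values of $V(x\mid\cdot)-V(y\mid\cdot)$ on the two sets. Thus $V$ is not silent on both, and $j\sigma/2\le2\eta$. The choice $j=\lfloor1/(4\sigma)\rfloor$ would give $j\sigma\ge1/8$, which is impossible for small $\eta_0$. Hence $j=k-2\ge k/3$ and $|S_1|\le12\eta n/k$.

*Step 3: $\alpha_*$ and $\gamma_*$ are zero.* With probability $1-O(\eta)$, a random set $C$ avoids $S_1$ and $V$ is silent on it. For a regular $y$ in such a set,

$$
V(y\mid C)=\alpha_*\cdot\tilde c(C)+h(y),\qquad h(y)=(k-1)\,t_y\cdot\gamma_*-\alpha_*\cdot\tilde c_y.
$$

Taking two random members of $C$ shows that $h(x)=h(y)$ for a $1-O(\eta)$ fraction of pairs. In particular, $h$ is constant on at least $2r+2$ items. The points $(t_y,\tilde c_y)\in\mathbb R^{2r+1}$ are generic, so $\alpha_*=0$ and $\gamma_*=0$.

*Step 4: the other irregular items.* Let $S_2=\{x\notin S_1:\alpha_x\ne0\}$, so that $|S_2|=O(\eta n)$. With probability $1-O(\eta)$, the set $C$ avoids $S_1$, contains a regular item, and has $V$ silent on it. In that case every $x\in C\cap S_2$ satisfies $\alpha_x\cdot\tilde c(C\setminus x)=0$.

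Fix $x\in S_2$, and condition on $x\in C$ and on $k-2$ other members of $C$. By Fact 1, at most $r+1$ of the at least $n/2$ choices for the last member satisfy this equation. Therefore

$$
1-e^{-k|S_2|/n}\le\Pr(C\cap S_2\ne\emptyset)\le O(\eta)+|S_2|\cdot\frac kn\cdot\frac{2(r+1)}n=O(\eta).
$$

This gives $|S_2|=O(\eta n/k)$. The set $S=S_1\cup S_2$ has the required property.

For the dimension bound, consider any matrix of the form (3) that vanishes on $R\times R$, where $R=\mathcal X\setminus S$. Use (5) to make $\alpha$ zero on $r$ items of $R$. Then $\gamma$ vanishes on $R$, and hence so does $\alpha$. Only $(2r+1)|S|$ parameters remain. ∎

We next record the size of $M_r$. The number of appearances of an item in $m$ draws is binomial with parameters $m$ and $k/n$. Let $k\le\log^2n$ and fix $\delta\in(0,1)$. At $m=(1+\delta)n\log n/k$, a union bound shows that with high probability every item has appeared $r$ times. At $m=(1-\delta)n\log n/k$, the number of unseen items has mean $n^{\delta+o(1)}$, and by negative correlation its variance is at most its mean. Thus

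$$
M_r=(1+o(1))\,n\log n/k\quad\text{in probability}. \tag{6}
$$

For larger $k$, monotonicity gives $M_r=o(n)$. Put $m_-=\lceil0.9\,n\log n/k\rceil$ and $m_+=\lfloor2n\log n/k\rfloor$.

**Lemma 6.** *If $k\le\log^2n$, then with high probability $C_1,\dots,C_{M_r}$ have the following properties.*

*(a) Every nonempty $S$ with $|S|\le n/(20k)$ contains an item $x$ such that at least $r$ of the sets meet $S$ exactly in $\{x\}$.*

*(b) Whenever $r$ of the sets share an item, each of them contains an item that lies in none of the other $r-1$.*

*Proof.* By (6) we may restrict attention to the event $m_-\le M_r\le m_+$.

For (a), fix $S$ of size $s$, and let $q=ks/n\le1/20$ and $Y_i=|C_i\cap S|$. Then $\Pr(Y_i=1)\ge q-q^2\ge0.95q$ and $\Pr(Y_i=j)\le q^j/j!$. Define

$$
N_1=\#\{i\le m_-:Y_i=1\},\qquad N_2=\sum_{i\le m_+}Y_i\,\mathbf 1\{Y_i\ge2\}.
$$

If $S$ violates (a), then $N_1\le rs$. Each item of $S$ also lies in some set with $Y_i\ge2$, so $N_2\ge s$. For $\lambda\ge1$, Markov's inequality and independence bound the probability of these two events together by

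$$
20^{rs}\lambda^{-s}\,\mathbb E\big[20^{-N_1}\lambda^{N_2}\big]\le20^{rs}\lambda^{-s}\exp\Big(-0.95^2\,qm_-+m_+\sum_{j\ge2}\frac{(\lambda^j-1)q^j}{j!}\Big).
$$

Here $0.95^2qm_-\ge0.8\,s\log n$.

If $s\ge n^{0.3}$, take $\lambda=1$ and use $\binom ns\le(en^{0.7})^s$. If $s<n^{0.3}$, take $\lambda=n^{0.3}$ and use $\binom ns\le n^s$. In the latter case $\lambda q\le1$, so the last term in the exponent is at most $m_+(\lambda q)^2\le s$. Either way, the sets of size $s$ contribute at most $(O(1)\,n^{-0.1})^s$, and the sum over $s\ge1$ tends to zero.

If (b) fails, then because $k\ge3$, some set shares at least three items with another, or at least two items with each of two others. The expected number of such configurations is

$$
O\big(m_+^2k^6/n^3+m_+^3k^8/n^4\big)=o(1).\qquad∎
$$

### B.1 Proof of Theorem 3

**Lower bound.** Theorem 1 gives $M_{\rm id}\ge m^\star$. Suppose that $x$ lies in fewer than $r$ observed sets. Choose $v\ne0$ orthogonal to $c(C\setminus x)$ for each of them. Replacing $t_x$ by $t_x+v$ changes no observed probability. It does change the probabilities on any pair $\{x,z\}$ with $v\cdot c_z\ne0$, and such a $z$ exists. Hence $M_{\rm id}\ge M_r$.

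**Upper bound.** Let $\eta_m$ be the quantity $\eta$ of Lemma 5 for the space $\mathcal V_m$. It is nonincreasing in $m$, and it equals the conditional probability that the next set reduces the dimension. Therefore

$$
\mathbb E\,\eta_{m+\ell}\le\frac{\mathbb E\dim\mathcal V_m}{\ell}. \tag{7}
$$

We choose a time $m_1$ at which $\mathbb E\,\eta_{m_1}\to0$.

- If $k\le\sqrt{\log n}$, take $m_1=m_-$ and apply (7) with $m=0$, using $\dim\mathcal V_0\le(2r+1)n$. In this case $m_1\le M_r$ with high probability.
- If $k>\sqrt{\log n}$, take $m_1=m^\star+\lfloor\varepsilon n/2\rfloor$ and apply (7) with $m=m^\star$, using Lemma 4.

*Suppose that $k>\log^2n$.* With high probability $\eta_{m_1}\le\eta_0$. On this event, Lemma 5 gives $\eta_m\ge\kappa k\dim\mathcal V_m/n$ for all $m\ge m_1$, where $\kappa=1/((2r+1)L)$. Each further draw then multiplies the expected dimension by at most $1-\kappa k/n$. After $\lfloor\varepsilon n/2\rfloor$ further draws, the expected dimension is at most $(2r+1)ne^{-\kappa\varepsilon k/3}=o(1)$. So with high probability $\mathcal V_m=\{0\}$ by time $m^\star+\varepsilon n$. Lemma 3 with $R=\mathcal X$ completes this case.

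*Suppose that $k\le\log^2n$.* With high probability the conclusions of Lemma 6 hold, and Lemma 5 applied to $\mathcal V_{m_1}$ gives a set $S$ with $|S|\le n/(20k)$. Let $U$ be any generic rank-$r$ CDM, and let $U'=T'Z'^\top$ agree with it on the first $\max\{m_1,M_r\}$ sets. By Lemma 3, $U'=U$ on $(\mathcal X\setminus S)^2$. That block has rank $r$, so after a change of basis we have $t'_y=t_y$ and $c'_y=c_y$ for all $y\notin S$.

If $S$ is nonempty, take the item $x$ and the $r$ sets supplied by Lemma 6(a). Agreement on one such set $C$ says that

$$
(t'_x-t_x)\cdot c(C\setminus x)=t_y\cdot(c'_x-c_x)\qquad(y\in C\setminus x). \tag{8}
$$

In each of the $r$ sets, choose an item $y$ lying in none of the others, as Lemma 6(b) allows. Since $k\ge3$, the set also contains an item $y'\notin\{x,y\}$. The $r$ vectors $e_y-e_{y'}$ are independent, so by Fact 1 the vectors $t_y-t_{y'}$ form a basis. Equation (8) then gives $c'_x=c_x$.

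The indicators of the $r$ sets $C\setminus x$ are also independent, so the vectors $c(C\setminus x)$ form a basis. Equation (8) now gives $t'_x=t_x$. We remove $x$ from $S$ and repeat until $S$ is empty. Thus $U'=U$.

In every case $M_{\rm id}\le\max\{M_r,\ m^\star+\varepsilon n\}$ with high probability. The asymptotic formula follows from (6), from $M_r=o(n)$ for $k>\log^2n$, and from $m^\star=(1-1/r)n+O(1)$. ∎
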